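\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\CT}{\mathcal{C}_T}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{On the Asymptotic Weight Spectrum of Randomly Pre-transformed Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An upper-triangular pre-transformation can remove most low-weight codewords of the Reed-Muller code RM$(m,r)$. Li et al.\ estimated the average number that remain, up to a factor polynomial in $r$, for weights within a constant multiple of the minimum distance $d$. We keep their assumptions: the pre-transformation is uniformly random, $r/m$ is bounded away from zero, and $m-r\ge2$. We determine the average up to a factor $1+o(1)$ at every multiple of $d/2$ between $d$ and half the code length. It is a sum of binomial spectra of lengths $2^{r+2},\dots,2^m$. At each of these weights, with $O(m)$ exceptions, the number of codewords concentrates around its average. If the weight is also at most $2^{o(r)}d$ and stays away from an explicit sequence of transition points, then no pre-transformation improves on the average by more than a factor $1+o(1)$.
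\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} and Reed-Muller (RM) codes are generated by rows of the same matrix. Under maximum-likelihood decoding, their performance at practical lengths is limited by low-weight codewords. A common remedy is to apply an upper-triangular matrix $T$ before the polar transform, as in polarization-adjusted convolutional (PAC) codes \cite{pac}. Such a pre-transformation never lowers the minimum distance \cite{lzg}.

For a given $T$, the weight spectrum can be computed by the algorithms of \cite{yfv,pcd}. Closed formulas are mainly available for codes without pre-transformation; see the survey \cite{tutorial}. For a uniformly random $T$, the average spectrum satisfies a recursion \cite{avg}. Li, Ye, Zhang, Wang, Yan and Ma analyzed this recursion for RM$(m,r)$, whose length is $N=2^m$ and whose minimum distance is $d=2^{m-r}$. Let $A(w,T)$ be the number of codewords of weight at most $w$. They proved \cite[Theorems 2 and 3]{src} that if $r/m$ is bounded away from zero and $m-r\ge2$, then for each fixed integer $k\ge0$,
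\begin{equation}\label{old}
(2^{k+2}-1)(r-k)\le \log_2 E\,A(2^kd,T)\le(2^{k+2}-1)r+O(\log r).
\end{equation}
They also observed numerically that the number of minimum-weight codewords is usually close to its average. Later, Zunker, Geiselhart and ten Brink \cite[Theorem 2]{zgb} showed that every $T$ leaves at least $(8\cdot2^{3r}-6\cdot2^{2r}+2^r)/3$ minimum-weight codewords. Lower bounds of this kind for other rate profiles appear in \cite{dr}.

In this paper, under the same assumptions on $m$ and $r$, we replace (\ref{old}) by an asymptotic equality that holds at every multiple of $d/2$ from $d$ to $N/2$ (Theorem \ref{main}). In the range of (\ref{old}) it gives
\[
E\,A(2^kd,T)=(1+o(1))\,\frac{2^{(2^{k+2}-1)(r+2)}}{(2^{k+2})!}.
\]
This form persists up to weight about $rd/8$. There, if $m\ge r+3$, the spectrum undergoes the first of a sequence of transitions. We prove concentration around the average at all but $O(m)$ of the multiples of $d/2$ (Theorem \ref{conc}). For the multiples of size $2^{o(r)}d$ that are away from the transitions, we prove a matching lower bound for every $T$ (Theorem \ref{opt}).

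Section II describes the codes. Section III states the results and outlines the arguments, and Section IV concludes. The detailed proofs are in the appendices.

\section{Background}
\subsection{Monomials and Leading Indices}
Let $F_N=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes m}$. For an index $0\le n<N$ with binary digits $n_i$, put $\bx^n=\prod_ix_i^{n_i}$. Row $N-n$ of $F_N$ is the evaluation vector of $\bx^n$ \cite{bardet}. Define
\[
V_D=\operatorname{span}\{\bx^n:0\le n<D\}.
\]
A word in $V_{n+1}\setminus V_n$ has \emph{leading index} $n$.

A word of $V_{2^s}$ depends only on $x_0,\dots,x_{s-1}$, so it is a word of length $M=2^s$ repeated $2^{m-s}$ times. We identify $V_M$ with $\mathbb F_2^M$, which preserves relative weights. At length $M$ we have $V_D^\perp=V_{M-D}$ \cite{niu}, because $\bx^n\bx^{n'}$ has degree less than $s$ when $n+n'<M-1$. In particular, $V_{M-1}$ is the even-weight code.

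\subsection{Pre-Transformed RM Codes}
An index is an \emph{information index} if it has at most $r$ binary ones, and is \emph{frozen} otherwise. Let $T$ be a binary upper-triangular matrix with unit diagonal. Row $N-n$ of $TF_N$ is a word $\tau_n\in\bx^n+V_n$. The pre-transformed code $\CT$ is spanned by the $\tau_n$ with $n$ an information index. Its minimum distance is at least $d$ \cite{lzg}.

As in \cite{avg,src}, a random $T$ has independent uniform entries above the diagonal. Equivalently, the $\tau_n$ are independent and uniform on $\bx^n+V_n$.

\section{The number of codewords of a given weight}
\subsection{Notations and definitions}
We fix $\gamma>0$ and assume throughout that
\begin{equation}\label{ass}
r\ge\gamma m,\qquad m-r\ge2,\qquad r\to\infty .
\end{equation}
The relation $a\sim b$ means $a/b\to1$. Logarithms are binary unless written $\ln$, $h$ is the binary entropy function, $|c|$ is the Hamming weight of $c$, and $\binom{j}{\le k}=\sum_{i\le k}\binom ji$. The numbers of words of $\CT$ with weight equal to $w$ and at most $w$ are $N(w,T)$ and $A(w,T)$. We often use
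\begin{equation}\label{stir}
\binom M\omega=\Theta\big(2^{Mh(\omega/M)}/\sqrt\omega\big),\qquad 1\le\omega\le M/2 .
\end{equation}

Let $\rho(D)$ and $\kappa(D)$ count the frozen and the information indices below $D$. For $s\ge r+2$, the subcode $\CT\cap V_{2^s}$ has length $2^s$ and redundancy
\[
\rho_s=\rho(2^s)=\binom{s}{\le s-r-1}.
\]
Its weights are even, since $2^s-1$ is frozen. The binomial spectrum with these parameters is
\[
B_s(\omega)=2^{1-\rho_s}\binom{2^s}{\omega}\quad\text{if $\omega$ is an even integer},\qquad B_s(\omega)=0\quad\text{otherwise}.
\]
Its exponent at relative weight $\delta$ is $\Psi_s(\delta)=2^sh(\delta)-\rho_s$, and
\begin{equation}\label{diff}
\Psi_s(\delta)-\Psi_{s-1}(\delta)=2^{s-1}\big(h(\delta)-\phi_s\big),\qquad
\phi_s=\frac{\rho_s-\rho_{s-1}}{2^{s-1}}=P\big(\mathrm{Bin}(s-1,\tfrac12)\ge r\big).
\end{equation}
The numbers $\phi_s$ increase with $s$.

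Let $c$ have leading index $n$, and put $\pi(c)=P(c\in\CT)$. If $n$ is frozen, then $\pi(c)=0$. Otherwise, whatever $\tau_0,\dots,\tau_{n-1}$ are, exactly $2^{\kappa(n)}$ of the $2^n$ values of $\tau_n$ give $c\in\CT$. So this event is independent of $\tau_0,\dots,\tau_{n-1}$, and
\begin{equation}\label{pi}
\pi(c)=2^{-\rho(n)} .
\end{equation}
This is a restatement of the averaging formula of \cite{avg}.

\subsection{Average spectrum of pre-transformed RM codes}
We sort the codewords into levels. Level $r+2$ is $\CT\cap V_{2^{r+2}}$. For $s\ge r+3$, level $s$ consists of the codewords with leading index in $[2^{s-1},2^s)$. Let $Y_s(\omega)$ be the expected number of codewords of level $s$ that have weight $\omega$ at length $2^s$. The lowest level has the same spectrum for all $T$.

\begin{Le}\label{ham}
For every $T$, the code $\CT\cap V_{2^{r+2}}$ is an extended Hamming code up to a permutation of coordinates. For even $\omega$ with $4\le\omega\le2^{r+1}$, it has $(1+O(2^{-r}))B_{r+2}(\omega)$ words of weight $\omega$.
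\end{Le}
\begin{proof}
The code has length $M=2^{r+2}$, redundancy $r+3$, even weights and distance at least $4$. Take a parity-check matrix with an all-one row. Its columns are distinct, so the other rows list every vector of $\mathbb F_2^{r+2}$ once. By the MacWilliams identity, the number of words of even weight $\omega$ is
\[
\frac1M\left[\binom M\omega+(-1)^{\omega/2}(M-1)\binom{M/2}{\omega/2}\right].
\]
The estimate follows from $\binom M\omega\ge\binom{M/2}{\omega/2}^2\ge\binom{M/2}{2}\binom{M/2}{\omega/2}$.
\end{proof}

For $\omega=4$ this count is the lower bound of \cite{zgb}. Most of our work goes into the higher levels.

\begin{Le}\label{level}
Uniformly for $r+3\le s\le m$ and even $\omega$ with $2\le\omega\le2^{s-1}$,
\begin{equation}\label{lev}
|Y_s(\omega)-B_s(\omega)|=o\left(B_s(\omega)+2^{-\rho_{s-1}}\binom{2^{s-1}}{\omega/2}\right).
\end{equation}
\end{Le}
\begin{proof}
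The argument has three steps, carried out in Appendices \ref{apA}--\ref{apC}.

\emph{Step 1.} The weight enumerator of $V_D$ is a product of $D$ increasing functions. This gives an upper bound on the spectrum of $V_D$ whose increments in $D$ are monotone in the weight. It is then enough to study one critical weight, near the solution of $\Psi_s=\Psi_{s-1}$.

\emph{Step 2.} At the critical weight, we compare the growth of this bound with the decay of (\ref{pi}). The decay wins except near the two ends of $[2^{s-1},2^s)$.

\emph{Step 3.} The leading indices at the lower end contribute negligibly, and those at the upper end contribute $B_s(\omega)$.
\end{proof}

\begin{theo}\label{main}
Assume (\ref{ass}), and write $\omega_s=2^{s-m}w$. Uniformly over the multiples $w$ of $d/2$ with $d\le w\le N/2$,
\begin{equation}\label{new}
E\,N(w,T)\sim\sum_{s=r+2}^mB_s(\omega_s),\qquad
E\,A(w,T)\sim\sum_{s=r+2}^m\ \sum_{0\le\omega\le\omega_s}B_s(\omega).
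\end{equation}
The first formula also holds uniformly over all even $w\in[d,N/2]$ with $h(w/N)\ge\phi_m$.
\end{theo}
\begin{proof}
We have $E\,N(w,T)=\sum_sY_s(\omega_s)$. If $d/2$ divides $w$, every $\omega_s$ is even. The error in (\ref{lev}) is then $o(B_s(\omega_s)+B_{s-1}(\omega_{s-1}))$. Summing over $s$ and using Lemma \ref{ham} gives the first formula.

For the second, sum (\ref{lev}) over even $\omega\le\omega_s$ as well. Since $\omega_{s-1}$ is even and at most $2^{s-2}$, the even terms make up at least half of $\sum_{j\le\omega_{s-1}}\binom{2^{s-1}}j$. So the total error is again negligible. At level $r+2$, the terms $\omega=0,2$ are $o(B_{r+2}(4))$.

Finally, let $w$ be even and not a multiple of $d/2$, with $h(w/N)\ge\phi_m$. Let $s_0\ge r+3$ be the least $s$ for which $\omega_s$ is an even integer. Lower levels contribute nothing to either side, and higher levels are treated as before. By (\ref{diff}), $\Psi_{s_0-1}(w/N)\le\Psi_{s_0}(w/N)$. So by (\ref{stir}), the error at level $s_0$ is $o(B_{s_0}(\omega_{s_0}))$.
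\end{proof}

\begin{re}
By (\ref{diff}), the level with the largest exponent moves from $s-1$ to $s$ when $h(w/N)$ passes $\phi_s$. The last transition is at $\phi_m=1-R+O(m^{-1/2})$, where $R$ is the rate. For $R$ bounded away from $0$ and $1$, this is asymptotically the Gilbert-Varshamov distance. Weights above $N/2$ follow by symmetry, because $\CT$ contains the all-one word.
\end{re}

\begin{re}
For RM$(9,4)$ and $w=d=32$, the levels $s=6$ and $s=7$ contribute about $9928$ and $5326$ to the first sum in (\ref{new}), and the others less than $1$. The total is about $15254$. The exact average reported in \cite{avg} is about $15936$.
\end{re}

\subsection{Concentration around the average}
\begin{theo}\label{conc}
Assume (\ref{ass}). Let $w\in[d,N/2]$ be a multiple of $d/2$ such that
\begin{equation}\label{sep}
|\Psi_s(w/N)-\Psi_{s-1}(w/N)|\ge2m\qquad\text{for all } r+3\le s\le m .
\end{equation}
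Then, uniformly in $w$,
\[
E\left|\frac{N(w,T)}{E\,N(w,T)}-1\right|\to0 .
\]
Condition (\ref{sep}) excludes only $O(m)$ of the $2^r-1$ multiples of $d/2$ in $[d,N/2]$.
\end{theo}
\begin{proof}
See Appendix \ref{apD}, where the second moment method is applied to the dominant level.
\end{proof}

\subsection{Optimality of random pre-transformation}
For $3\le\ell\le m-r$, define the increasing sequence
\[
q_\ell=\frac{2^r\phi_{r+\ell}}{r}=\frac{1}{2^{\ell-1}r}\binom{r+\ell-1}{\le\ell-1}.
\]
Thus $q_3\sim r/8$ and $q_4\sim r^2/48$. For $\ell=o(r)$, level $r+\ell$ takes over at weight about $q_\ell d$.

\begin{theo}\label{opt}
Assume (\ref{ass}) and fix $\epsilon>0$. Let $w=qd$, where $q\ge1$, $2q$ is an integer, $\log q=o(r)$, and $|q/q_\ell-1|\ge\epsilon$ for all $3\le\ell\le m-r$. Then (\ref{sep}) holds for large $r$, and
\[
\min_TN(w,T)\sim\min_TA(w,T)\sim E\,N(w,T)\sim E\,A(w,T)\sim B_{r+\ell}(2^\ell q).
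\]
Here $\ell$ is the largest index with $q_\ell<q$, or $\ell=2$ if there is none.
\end{theo}
\begin{proof}
See Appendix \ref{apE}.
\end{proof}

\begin{cor}\label{low}
Assume (\ref{ass}), fix $\epsilon>0$, and let $2q$ be an integer. If $1\le q\le(\frac18-\epsilon)r$, then
\[
\min_TA(qd,T)\sim E\,A(qd,T)\sim\frac{2^{(4q-1)(r+2)}}{(4q)!}.
\]
If $m\ge r+3$ and $q\sim\alpha r$ for a constant $\alpha>\frac18$, then $\log\min_TA(qd,T)\sim\log E\,A(qd,T)\sim(8\alpha-\frac12)r^2$.
\end{cor}
\begin{proof}
Theorem \ref{opt} applies with $\ell=2$ and $\ell=3$ respectively. We have $\rho_{r+2}=r+3$ and $\rho_{r+3}\sim r^2/2$.
\end{proof}

\begin{re}
Taking $q=2^k$ closes the gap in (\ref{old}). Since $8\alpha-\frac12>4\alpha$ for $\alpha>\frac18$, the constant $\frac18$ is sharp when $m\ge r+3$. The lower bounds hold for every $T$, so they apply to all PAC codes with the RM rate profile.
\end{re}

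\section{Conclusion}
Under (\ref{ass}), the average spectrum of a pre-transformed RM code at the multiples of $d/2$ in $[d,N/2]$ is asymptotically a sum of binomial spectra. Away from the transitions, a random code follows this average, and for weights $2^{o(r)}d$ no pre-transformation does asymptotically better. We have not settled concentration at the transitions, optimality at larger weights, or the average over Toeplitz matrices.

\appendices
\section{}\label{apA}
This appendix contains three facts about the spaces $V_D$ at length $M=2^s$. Let $W^s_D(y)=\sum_{c\in V_D}y^{|c|}$ for $0<y\le1$.

For a binary string $b$, let $[b]$ be the interval of indices whose $s$-bit expansion, most significant bit first, begins with $b$. Define $y_b$ by starting from $y$ and reading $b$ from left to right. A zero applies $y\mapsto y^2$, and a one applies $y\mapsto2y/(1+y^2)$. For an index $n$, $y_n$ refers to its $s$-bit expansion. Each $y_b$ lies in $(0,1]$ and increases with $y$.

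Put $\theta=(1-y)/(1+y)$ and $\theta_b=(1-y_b)/(1+y_b)$. Then $\theta_b$ is obtained from $\theta$ by the same rule with zero and one exchanged, and $1+y_b=2/(1+\theta_b)$.

These maps are the likelihood-ratio recursions of \cite{arikan} for an all-zero received word. The next lemma is a generating-function form of the recursions in \cite{niu,pdp,avg}.

\begin{Le}\label{prod}
We have $W_D^s(y)=\prod_{n<D}(1+y_n)$ and $\prod_{n\in[b]}(1+y_n)=(1+y_b)^{|[b]|}$.
\end{Le}
\begin{proof}
For $D\le M/2$, $W_D^s(y)=W_D^{s-1}(y^2)$. For $D\ge M/2$, the words of $V_D$ are $(v,u+v)$ with $v$ arbitrary and $u\in V_{D-M/2}$. Summing over $v$ gives
\begin{equation}\label{plot}
W_D^s(y)=(1+y^2)^{M/2}\,W^{s-1}_{D-M/2}\big(2y/(1+y^2)\big).
\end{equation}
The first identity follows by induction on $s$. The second is the first applied to the full space of length $|[b]|$, at the point $y_b$.
\end{proof}

For $0<\delta\le1/2$, define
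\[
\Phi(D,\delta,y)=\log W_D^s(y)-\delta M\log y,\qquad S(D,\delta)=\inf_{0<y\le1}\Phi(D,\delta,y).
\]
The value $S(D,\delta)$ is the same for all $s$ with $2^s\ge D$. It is nondecreasing in $D$, and $S(2^s,\delta)=2^sh(\delta)$.

\begin{Le}\label{mono}
(a) Every coset of $V_D$ has at most $2^{S(D,\delta)}$ words of relative weight $\delta$.

(b) If $D\le D'$, then $S(D',\delta)-S(D,\delta)$ is nondecreasing in $\delta$.
\end{Le}
\begin{proof}
Poisson summation gives
\begin{equation}\label{pois}
\sum_{e\in V_D}y^{|c+e|}=2^{D-M}\sum_{\xi\in V_{M-D}}(-1)^{\xi\cdot c}(1-y)^{|\xi|}(1+y)^{M-|\xi|}.
\end{equation}
The right side is largest for $c=0$, a classical fact (cf.\ \cite{sul}). This proves (a).

For (b), let $\delta\le\delta'$. For all $y,y'$ we claim that
\[
\Phi(D',\delta,\min(y,y'))+\Phi(D,\delta',\max(y,y'))\le\Phi(D,\delta,y)+\Phi(D',\delta',y').
\]
If $y\le y'$, this holds because $W^s_{D'}/W^s_D$ is nondecreasing by Lemma \ref{prod}. If $y>y'$, the left side minus the right side is $(\delta'-\delta)M\log(y'/y)\le0$. Taking infima proves (b).
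\end{proof}

The Krawtchouk polynomial $K_\omega(x)$ is the coefficient of $y^\omega$ in $(1-y)^x(1+y)^{M-x}$.

\begin{Le}\label{win}
Let $s\ge r+3$, let $2\le\omega\le M/2$ be even, and let $J\le\omega/(4\ln\omega)$ be a power of two. For a word $c$ of even weight, let $a_c(D)$ count the words of weight $\omega$ in $c+V_D$. Then for $M-J\le D<M$,
\begin{equation}\label{w1}
a_c(D)=2^{D-M+1}\binom M\omega\big(1+O(\omega^{-2})\big).
\end{equation}
For each information index $n\in[M-J,M)$,
\begin{equation}\label{w2}
2^{-\rho(n)}\big(a_c(n+1)-a_c(n)\big)=2^{\kappa(n)-\kappa(M)}B_s(\omega)\big(1+O(\omega^{-2})\big).
\end{equation}
\end{Le}
\begin{proof}
By (\ref{pois}), $a_c(D)=2^{D-M}\sum_{\xi\in V_{M-D}}(-1)^{\xi\cdot c}K_\omega(|\xi|)$. The zero word and the all-one word each add $\binom M\omega$ to the sum.

Put $\delta=\omega/M$ and $x'=\min(x,M-x)$. Cauchy's estimate on the circle of radius $y=\delta/(1-\delta)$ gives
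\[
|K_\omega(x)|\le y^{-\omega}(1+y^2)^{x'}(1+y)^{M-2x'}=2^{Mh(\delta)}\big(1-2\delta(1-\delta)\big)^{x'}\le2^{Mh(\delta)}e^{-\delta x'}.
\]
Now $V_{M-D}\subseteq V_J$, and $V_J$ has $\binom Ji$ words of weight $iM/J$. So the other words add at most
\[
2^{Mh(\delta)+1}\big((1+e^{-\omega/J})^J-1\big)=O\big(2^{Mh(\delta)}\omega^{-3}\big)
\]
in absolute value. With (\ref{stir}), this proves (\ref{w1}). Since $M-1$ is frozen, (\ref{w1}) applies to both $n$ and $n+1$, and (\ref{w2}) follows.
\end{proof}

\section{}\label{apB}
Fix a level $s\ge r+3$, and put $\ell=s-r$, $M=2^s$ and $H=M/2$. The numbers of frozen and information indices in $[H,M)$ are
\[
G=\binom{s-1}{\le\ell-1}\ge\binom{s-1}2,\qquad \bar G=\binom{s-1}{\le r-1}\ge2^{r-1}.
\]
Note that $G\le\rho_s\le2G$. Put $\Delta=2\log\rho_s\le2s$, which is $o(G)$ and $o(\bar G)$. Define the critical relative weight $p\in(0,\frac12)$ by
\[
Hh(p)=G+\Delta,
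\]
and write
\[
\mu=pH,\qquad L=\log(1/p),\qquad\theta=1-2p,\qquad\beta=2\sqrt{p(1-p)}=\sqrt{1-\theta^2}.
\]
From $\max(2p,pL)\le h(p)\le p(L+2)$ and $h(p)>h(1/M)$, we get for large $r$
\begin{equation}\label{mu}
\mu L\le G+\Delta\le\mu(L+2),\qquad G^{1/3}\le G/(s+2)\le\mu\le G .
\end{equation}
Let $J$ be the largest power of two with $J\le\mu/(4\ln\mu)$. For $H\le D\le M$, define
\[
g(D)=S(D,p)-Hh(p),\qquad f(D)=\rho(D)-\rho_{s-1}.
\]
Both functions are nondecreasing and vanish at $H$. Also $g(M)=G+\Delta$ and $f(M)=G$.

\begin{Le}\label{gap}
For all large $r$ and all $r+3\le s\le r/\gamma$, there are an integer $D_*\in(H,M-J)$ and a partition $\mathcal P$ of $[D_*,M-J)$ into intervals such that
\[
W^{s-1}_{D_*-H}(\beta)\le1+2^{-\Delta},\qquad\sum_{[D,D')\in\mathcal P}2^{g(D')-f(D)}\le2^{-\Delta}.
\]
\end{Le}
\begin{proof}
We first record three upper bounds on $g$. Taking $y^2=p/(1-p)$ in (\ref{plot}) gives
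\begin{equation}\label{g1}
g(D)\le\log W^{s-1}_{D-H}(\beta).
\end{equation}
Taking $y=p/(1-p)$ in Lemma \ref{prod}, for which $(1-y)/(1+y)=\theta$, gives
\begin{equation}\label{g2}
g(D)\le G+\Delta-\sum_{D\le n<M}\big(1-\log(1+\theta_n)\big).
\end{equation}
An equivalent form is
\begin{equation}\label{g2b}
f(D)-g(D)\ge\kappa(M)-\kappa(D)-\Delta-\sum_{D\le n<M}\log(1+\theta_n).
\end{equation}
For the third bound, let $D_t=M-M/2^t$ and $k=2^t$, where $1\le t\le s$. By Lemma \ref{prod} and $\binom k{2i}\le\binom k2^i/i!$,
\[
W^s_{D_t}(y)=\left(\frac{(1+y)^k+(1-y)^k}2\right)^{M/k}\le\exp\big(H(k-1)y^2\big).
\]
Take $y^2=p/(k-1)$ and use $h(p)\ge p(L+(1-p)\log e)$. This gives
\begin{equation}\label{g3}
g(D_t)\le\Phi(D_t,p,y)-Hh(p)\le\mu\big(\log(2^t-1)+2p\big).
\end{equation}

If the lemma failed, it would fail along a sequence of pairs $(r,s)$ with $r\to\infty$ on which either $\ell=o(s)$ or $\ell=\Omega(s)$. So it suffices to prove it eventually along any sequence of either kind. Implied constants below may depend on the sequence.

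\medskip
\emph{Case 1: $\ell=o(s)$.} Here $\log G=o(s)$. By (\ref{mu}), $L=s-1-\log\mu\sim s$ and $\mu\sim G/s$. Also $\Delta=O(\log\mu)=o(s)$.

For $k\ge k'$, the ratio $\binom j{\le k}/\binom j{\le k'}$ is nondecreasing in $j\ge k'$, because $\binom ji/\binom j{i'}$ is nondecreasing for $i>i'$. Hence, for $2\le j\le s-1$,
\begin{equation}\label{f1}
G-f(M-2^j)=\binom j{\le\ell-1}\le G\binom j{\le2}\Big/\binom{s-1}{\le2}.
\end{equation}
With $j=s-t$, this yields
\begin{equation}\label{f2}
f(D_t)\ge G\,\frac{(t-1)(2s-t)}{s^2}=(1+o(1))\,\mu(t-1)(2-t/s).
\end{equation}

Put $j_0=\lceil s/100\rceil$ and $D'_t=D_{t+1}-2^{j_0}$ for $t=1,2$. The interval $[D_t,D_{t+1})=[1^t0]$ has $\binom{s-t-1}{\le\ell-2}$ frozen indices, and $\binom{j_0}{\le\ell-2}$ of them are at least $D'_t$. The monotonicity above, with $k'=1$, bounds this share by $(j_0+1)/(s-t)$. Therefore
\begin{equation}\label{f3}
f(D'_t)\ge(0.99-o(1))f(D_{t+1}).
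\end{equation}
The interval $[D_t,D'_t)$ is the union of the blocks $[b]$ with $b=1^t01^i0$ and $0\le i<s-t-1-j_0$. If $y^2\le2p$, then $y_b\le(2^i(2^ty)^2)^2=O(4^ip^2)$, while $|[b]|\le2^{s-i}$. So
\begin{equation}\label{tiny}
\sum_{D_t\le n<D'_t}\log(1+y_n)=O(\mu^22^{-j_0})=2^{-\Omega(s)}.
\end{equation}
Set $D_*=D'_1$. Since $D_1=H$, (\ref{tiny}) with $y^2=p/(1-p)$ proves the first inequality of the lemma.

Put $j_1=\lceil3\log\mu\rceil$. We let $\mathcal P$ consist of the following intervals $[D,D')$, and check that $f(D)-g(D')=\Omega(J)$ for each.

\begin{enumerate}
\item $[D'_1,D'_2)$. By (\ref{f2}) and (\ref{f3}), $f(D'_1)\ge(1.98-o(1))\mu$. By (\ref{g3}) and (\ref{tiny}) with $y^2=p/3$, $g(D'_2)\le(\log3+o(1))\mu$. Here $\log3<1.6$.

\item $[D'_2,D_4)$. Likewise $f(D'_2)\ge(3.96-o(1))\mu$, while $g(D_4)\le(\log15+o(1))\mu$. Here $\log15<3.91$.

\item $[D_t,D_{t+1})$ for $4\le t\le0.9s$. By (\ref{f2}), $f(D_t)\ge(1.1-o(1))\mu(t+1)$; to see this, treat $t\le s/10$ and $t>s/10$ separately. By (\ref{g3}), $g(D_{t+1})\le\mu(t+1+o(1))$.

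\item $[D_t,D_{t+1})$ for $0.9s<t<s-j_1$. Put $j=s-t$. By (\ref{f1}), $G-f(D_t)\le(0.1+o(1))\mu j$. By (\ref{mu}) and (\ref{g3}),
\[
G+\Delta-g(D_{t+1})\ge\mu(L-t-2)=\mu(j-3-\log\mu)\ge(\tfrac23-o(1))\mu j .
\]

\item $[M-2^{j_1},M-J)$. We have $j_1\ge\log G\ge(\ell-1)\log\frac{s-1}{\ell-1}$, so $\ell=o(j_1)$. Hence $G-f(M-2^{j_1})=\binom{j_1}{\le\ell-1}=\mu^{o(1)}$. Since $\theta^{M/J}\le e^{-4\mu/J}\to0$, (\ref{g2}) gives
\[
G+\Delta-g(M-J)\ge J\big(1-\log(1+\theta^{M/J})\big)=(1-o(1))J .
\]
\end{enumerate}
There are at most $s$ intervals, and $\log s+\Delta=O(\log\mu)=o(J)$. This proves the second inequality.

\medskip
\emph{Case 2: $\ell=\Omega(s)$.} Now $G\ge2^{\ell-1}$, so $G$, $\bar G$ and $\mu$ are all $2^{\Omega(s)}$. Since $\theta^2/2\le1-h(p)\le\theta^2$, we have $H\theta^2=\Theta(\bar G)$.

We need to know how the indices are spread near the ends of $[H,M)$. For $k\le j$, pairing $i$ with $k-i$ shows that $\sum_{i\le k}i\binom ji\ge\frac k2\binom j{\le k}$. Thus, for $j,k\ge1$,
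\[
\binom{j-1}{\le k-1}=\binom j{\le k}-\binom{j-1}{\le k}\ge\frac{\min(k,j)}{2j}\binom j{\le k}.
\]
Iterate this, using that $\ell$ and $r$ are both $\Omega(s)$. We obtain a constant $\lambda\in(0,1)$ with the following bounds.
\[
\begin{array}{c|c|c}
\text{block}&\text{frozen indices}&\text{information indices}\\ \hline
{[10^t]}=[H,H+H/2^t)&\binom{s-1-t}{\le\ell-1-t}\ge\lambda^tG&\binom{s-1-t}{\le r-1}\le(1-\lambda)^t\bar G\\[3pt]
{[1^{t+1}]}=[M-H/2^t,M)&\binom{s-1-t}{\le\ell-1}\le(1-\lambda)^tG&\binom{s-1-t}{\le r-1-t}\ge\lambda^t\bar G
\end{array}
\]
The upper bounds hold for all $t\le s-1$, and the lower bounds for $t\le\min(\ell,r)/2$.

Let $t_0$ be the least integer with $2^{t_0}\theta^2\ge6s$. Then $2\le t_0\le s-1$. Set $D_*=H+H/2^{t_0}$. Since $\beta^{2^{t_0}}\le e^{-3s}$,
\[
W^{s-1}_{D_*-H}(\beta)=\big(1+\beta^{2^{t_0}}\big)^{H/2^{t_0}}\le1+2^{-2s}\le1+2^{-\Delta}.
\]
Let $\mathcal P$ be the partition into single indices. As $f(n)\ge f(n+1)-1$, it suffices to prove
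\begin{equation}\label{goal}
f(D)-g(D)\ge4s\qquad\text{for }D_*\le D\le M-J .
\end{equation}

Call $D$ \emph{low} if $D\le3M/4$, and \emph{high} otherwise. Choose $t\ge1$ so that the distance from $D$ to the nearer of $H$ and $M$ lies in $[H/2^{t+1},H/2^t]$. For low $D$ we can take $t<t_0$, so that $2^t\theta^2<6s$. For high $D$, the inequality $H/2^t\ge J$ gives $2^tp\le8s$.

Suppose that (\ref{goal}) fails along a subsequence. Passing to a further subsequence, we may assume that $p$ converges, that $t$ is constant or tends to infinity, and that one of the seven situations below holds throughout. In each we find $f(D)-g(D)\ge2^{\Omega(s)}$, a contradiction. We use the following consequence of concavity:
\begin{equation}\label{cav}
1-\log(1+e^{-x})\ge\tfrac12\min(x,1),\qquad x\ge0 .
\end{equation}

\begin{enumerate}
\item \emph{$t\to\infty$, $D$ is low and $2^t\theta^2\ge t^2$.} Then $t=O(\sqrt s)$, so $f(D)\ge\lambda^{t+1}G=2^{\Omega(s)}$. By (\ref{g1}) and $\beta^2\le4p$,
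\[
g(D)\le\frac H{2^t}\log\big(1+\beta^{2^t}\big)\le4\mu(1-\theta^2)^{2^{t-1}-1}\le4Ge^{-t^2/4}=o(\lambda^{t+1}G).
\]

\item \emph{$t\to\infty$, $D$ is low and $2^t\theta^2<t^2$.} Expand (\ref{g1}) by Lemma \ref{prod}. Every factor is at most $2$, and the first $H/2^{t+1}$ factors have geometric mean $1+\beta^{2^{t+1}}\le1+e^{-2^t\theta^2}$. By (\ref{cav}),
\[
g(D)\le D-H-H\theta^2/(4t^2).
\]
On the other hand, $f(D)\ge D-H-(1-\lambda)^t\bar G$. The difference is $\Omega(\bar G/t^2)$.

\item \emph{$t\to\infty$, $D$ is high and $2^tp\ge t^2$.} Then $t=O(\sqrt s)$, so $\kappa(M)-\kappa(D)\ge\lambda^{t+1}\bar G=2^{\Omega(s)}$. The sum in (\ref{g2b}) is at most
\[
\frac H{2^t}\log\big(1+\theta^{2^{t+1}}\big)\le H\theta^2e^{-2t^2}=o(\lambda^{t+1}\bar G).
\]

\item \emph{$t\to\infty$, $D$ is high, $2^tp<t^2$ and $L\le t^2$.} The terms of the sum in (\ref{g2}) are nonnegative. Keeping only the block $[1^{t+2}]$ and using (\ref{cav}), we get $g(D)\le G+\Delta-\mu/(4t^2)$. By (\ref{mu}),
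\[
G-f(D)\le(1-\lambda)^tG\le(1-\lambda)^t\mu(t^2+2)=o(\mu/t^2).
\]

\item \emph{Either $t\to\infty$, $D$ is high and $L>t^2$, or $t$ is constant and $p\to0$.} In both situations $f(D)=\Omega(G)$ and $D\le D_{t+2}$. By (\ref{g3}) and (\ref{mu}),
\[
g(D)\le\mu(t+3)\le(G+\Delta)(t+3)/L=o(G).
\]

\item \emph{$t$ is constant and $p\to\frac12$.} The interval $[D,M)$ is covered by the blocks $[b]$ with $b=10^i1$ and $0\le i\le t$. For these, $\theta_b\le(2^i\theta^2)^2$. So the sum in (\ref{g2b}) is $O(H\theta^4)=o(\bar G)$, while $\kappa(M)-\kappa(D)\ge\lambda^{t+1}\bar G$.

\item \emph{$t$ is constant and $p\to p_0\in(0,\frac12)$.} Put $\alpha=(D-H)/H$, which stays away from $0$ and $1$. For fixed $i$, every block $[1b]$ with $b$ of length $i$ has frozen fraction $\phi_s+O(i/\sqrt s)$, because binomial point probabilities are $O(1/\sqrt s)$. Hence $f(D)=H(\alpha h(p)+o(1))$.

Choose $c\in V_D$ with probability proportional to $y^{|c|}$, where $y\in(0,1)$ is such that $E|c|=pM$. Its entropy is $\Ent(c)=\Phi(D,p,y)\ge S(D,p)$. The space $V_D$ is invariant under translations of the variables, since divisors of $\bx^n$ have index at most $n$. So the $H$ pairs of coordinates that differ only in $x_{s-1}$ have a common law $(X,X')$, with Bernoulli$(p)$ marginals.

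Write $c=(v,u+v)$. The word $u\in V_{D-H}$ is determined by $\alpha H$ of its coordinates. Therefore
\[
\Ent(c)/H\le\alpha\Ent(X+X')+\Ent(X\mid X+X')=\alpha\Ent(X,X')+(1-\alpha)\Ent(X\mid X+X').
\]
The last two entropies are at most $2h(p)$ and $h(p)$. Equality in both would make $X$ independent of $X'$ and also of $X+X'$, which is impossible for $0<p<\frac12$. By compactness, the right side is at most $(1+\alpha)h(p)-\eta$ for a constant $\eta>0$. Thus $g(D)\le H(\alpha h(p)-\eta)$.
\end{enumerate}
This proves (\ref{goal}) and the lemma.
\end{proof}

\section{}\label{apC}
\begin{proof}[Proof of Lemma \ref{level}]
Keep the notation of Appendix \ref{apB}. Put $\delta=\omega/M$ and $\Psi=\max(\Psi_{s-1}(\delta),\Psi_s(\delta))$. By (\ref{stir}), we must show that $Y_s(\omega)=B_s(\omega)+o(2^\Psi/\sqrt\omega)$. By (\ref{pi}),
\[
Y_s(\omega)=\sum_n2^{-\rho(n)}\big(a_0(n+1)-a_0(n)\big),
\]
where $n$ runs over the information indices in $[H,M)$. Suppose that Lemma \ref{win} applies to a window $[M-J',M)$ containing $k$ information indices. Summing (\ref{w2}), we see that the window contributes
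\begin{equation}\label{wsum}
(1-2^{-k})\big(1+O(\omega^{-2})\big)B_s(\omega).
\end{equation}

1) Let $\omega\ge\rho_s^2$. Take the largest power of two $J'\le\omega/(4\ln\omega)$. Then $k\ge J'-\rho_s\to\infty$, so (\ref{wsum}) is $(1+o(1))B_s(\omega)$. The other indices contribute at most $a_0(M-J')$. By (\ref{w1}), for every $c$ of even weight,
\begin{equation}\label{rest}
a_c(M-J')=O\big(2^{\rho_s-J'}B_s(\omega)\big)=o(B_s(\omega)).
\end{equation}

2) Let $\omega<\rho_s^2$. An error $O(2^{\Psi-\Delta})=O(2^\Psi/\rho_s^2)$ is now negligible. Apply Lemma \ref{mono}(b) to the pair $(H,D)$ if $\delta\le p$, and to the pair $(D,M)$ if $\delta\ge p$. For $H\le D\le M$, this gives
\begin{equation}\label{tr}
S(D,\delta)-\rho_{s-1}\le g(D)+
\begin{cases}\Psi_{s-1}(\delta),&\delta\le p,\\ \Psi_s(\delta)-\Delta,&\delta\ge p.\end{cases}
\end{equation}
We split $[H,M)$ into three parts.

\emph{The part $[D_*,M-J)$.} By Lemma \ref{mono}(a), (\ref{tr}) and Lemma \ref{gap}, it contributes at most
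\begin{equation}\label{mid}
\sum_{[D,D')\in\mathcal P}2^{S(D',\delta)-\rho(D)}\le2^{\Psi-\Delta}.
\end{equation}

\emph{The part $[H,D_*)$.} By (\ref{g1}) and Lemma \ref{gap}, $g(D_*)\le1$. If $\delta\ge p$, then (\ref{tr}) bounds the contribution by $2^{\Psi-\Delta+1}$. If $\delta\le p$, take $y^2=\delta/(1-\delta)$, so that $2y/(1+y^2)\le\beta$. By (\ref{plot}), the contribution is at most
\[
2^{-\rho_{s-1}}y^{-\omega}\big(W^s_{D_*}(y)-W^s_H(y)\big)\le2^{\Psi_{s-1}(\delta)}\big(W^{s-1}_{D_*-H}(\beta)-1\big)\le2^{\Psi-\Delta}.
\]

\emph{The window $[M-J,M)$.} It contains $k=J-G+f(M-J)$ information indices. The last interval of $\mathcal P$ gives $g(M-J)\le f(M-J)-\Delta$. Lemma \ref{prod} gives $G+\Delta=g(M)\le g(M-J)+J$. Hence $k\ge2\Delta\to\infty$.

If $\delta\ge p/2$, then $\omega\ge\mu$ and Lemma \ref{win} applies. By (\ref{wsum}), the window contributes $(1+o(1))B_s(\omega)$.

Now let $\delta<p/2$. The ratio $h(x/2)/h(x)$ is continuous and less than $1$ on $(0,\frac12]$, and it tends to $\frac12$ as $x\to0$. So it is bounded away from $1$, and
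\begin{equation}\label{half}
\Psi_s(\delta)-\Psi_{s-1}(\delta)\le Hh(p/2)-G\le-\Omega(G).
\end{equation}
Both $B_s(\omega)$ and the contribution of the window are at most $2^{\Psi_s(\delta)+J}$. This is $O(2^{\Psi-\Delta})$, since $J+\Delta=o(G)$.
\end{proof}

\section{}\label{apD}
\begin{proof}[Proof of Theorem \ref{conc}]
Put $\delta=w/N$ and write $\Psi_s$ for $\Psi_s(\delta)$. Let $\sigma$ maximize $\Psi_s$ over $r+2\le s\le m$. The differences (\ref{diff}) change sign at most once, so (\ref{sep}) gives $\Psi_s\le\Psi_\sigma-2m$ for $s\ne\sigma$. Put $\omega=\omega_\sigma$ and $B=B_\sigma(\omega)$. By (\ref{stir}), $B=\Omega(2^{\Psi_\sigma-m/2})$. So Theorem \ref{main} gives
\begin{equation}\label{dom}
E\,N(w,T)\sim B .
\end{equation}
It suffices to find $Z\le N(w,T)$ with $EZ\sim B$ and $EZ^2\le(1+o(1))B^2$. Indeed, $E|N(w,T)-Z|$ and $E|Z-B|$ are then both $o(B)$. For $\sigma=r+2$, Lemma \ref{ham} provides a constant $Z$.

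Let $\sigma\ge r+3$ and $M=2^\sigma$. At each level $r+3\le s\le\sigma$ we have $\Psi_s\ge\Psi_{s-1}$. By (\ref{half}), $\delta$ is therefore at least half the critical relative weight of that level. Let $[M-J^*,M)$ be the window used for level $\sigma$ in Appendix \ref{apC}. That is, $J^*=J'$ if $\omega\ge\rho_\sigma^2$, and $J^*=J$ otherwise. Let $Z$ count the codewords of relative weight $\delta$ with leading index in this window. Then $EZ\sim B$.

Take two words $c,c'$ that $Z$ may count. By the independence noted before (\ref{pi}), both lie in $\CT$ with probability $\pi(c)\pi(c')$ if their leading indices differ. If the indices agree, the probability is $\pi(c)\pi(c+c')$, where $\pi(0)=1$.

Condition on $c\in\CT$, and let $n$ be its leading index. By (\ref{w2}), the words $c'$ with another leading index contribute at most $(1+o(1))(1-2^{\kappa(n)-\kappa(M)})B$ to the conditional mean of $Z$. The remaining words are $c'=c+e$ with $e\in V_n$. By (\ref{w2}) for cosets, those with $e\notin V_{M-J^*}$ contribute at most $(1+o(1))2^{\kappa(n)-\kappa(M)}B$. Hence
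\[
E(Z\mid c\in\CT)\le(1+o(1))B+Q(c),\qquad Q(c)=\sum_{e\in V_{M-J^*},\ |c+e|=\omega}\pi(e).
\]
It remains to show that $Q(c)=o(B)$ uniformly in $c$. If $\omega\ge\rho_\sigma^2$, this follows from (\ref{rest}).

Let $\omega<\rho_\sigma^2$. By Lemma \ref{mono}(a), the words $e$ with leading index in $[D,D')$ contribute at most $2^{S(D',\delta)-\rho(D)}$ to $Q(c)$. We bound the contributions level by level, writing $J_s$ for the value of $J$ at level $s$.

\begin{enumerate}
\item The space $V_{2^{r+2}}$ contributes at most $2^{\Psi_{r+2}+r+3}$.

\item For $r+3\le s\le\sigma$, the indices in $[2^{s-1},2^s-J_s)$ contribute $O(2^{\Psi_{s-1}}+2^{\Psi_s}/\rho_s^2)$. This follows from (\ref{tr}), (\ref{mid}) and $g(D_*)\le1$, whose derivations are valid for every $\delta$.

\item For $r+3\le s<\sigma$, let $n\in[2^s-J_s,2^s)$ be an information index. Lemma \ref{prod} with $y=\delta/(1-\delta)$ gives
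\[
S(n+1,\delta)\le2^sh(\delta)-(2^s-n-1)+J_s\log\big(1+(1-2\delta)^{2^s/J_s}\big).
\]
The last term is at most $1$, because $J_s\le\omega_s/(4\ln\omega_s)$. So $n$ contributes at most $2^{\Psi_s+2+\kappa(n)-\kappa(2^s)}$, and the sum over $n$ is $O(2^{\Psi_s})$.
\end{enumerate}
Altogether $Q(c)=O(2^{\Psi_\sigma}(\rho_\sigma^{-2}+2^{-m}))$. This is $o(2^{\Psi_\sigma}/\sqrt\omega)=o(B)$.

Finally, we count the excluded weights. For $s=r+\ell$, condition (\ref{sep}) fails on an interval of values of $\delta$. On this interval,
\[
(1-2\delta)^2\ge1-h(\delta)\ge(\bar G-2m)/2^{s-1}\ge2^{-\ell-1},
\]
so $h'(\delta)\ge1-2\delta\ge2^{-(\ell+1)/2}$. The interval thus has length $O(m2^{\ell/2-s})$. The values of $\delta$ under consideration are $2^{-r-1}$ apart, so it contains at most $1+O(m2^{-\ell/2})$ of them. The sum over $\ell$ is $O(m)$.
\end{proof}

\section{}\label{apE}
Comparing a spectrum with the binomial one through Krawtchouk polynomials is a standard method; see \cite{kl,abl}. We need only the following elementary form.

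\begin{Le}\label{kraw}
Let $\omega\ge2$ be even. A binary linear code with length $M$, redundancy $\rho$ and only even weights has at least $2^{1-\rho}\binom M\omega-e^{2\omega+1}M^{\omega/2}$ words of weight $\omega$.
\end{Le}
\begin{proof}
The number of such words is the average of $K_\omega(|\xi|)$ over the $2^\rho$ dual words $\xi$. The zero word and the all-one word each give $\binom M\omega$. So it suffices to show that $K_\omega(x)\ge-e^{2\omega+1}M^{\omega/2}$.

By symmetry, assume $z=M-2x\ge0$. Then $K_\omega(x)$ is the coefficient of $y^\omega$ in $(1-y^2)^x(1+y)^z$, namely $\sum_j(-1)^j\binom xj\binom z{\omega-2j}$. If $z\ge2\omega\sqrt M$, each term is at most $x\omega^2/(z-\omega)^2\le1$ times the previous one in absolute value. So the sum is nonnegative. Otherwise, evaluating $(1+y^2)^x(1+y)^z$ at $y=M^{-1/2}$ gives $|K_\omega(x)|\le e^{2\omega+1}M^{\omega/2}$.
\end{proof}

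\begin{proof}[Proof of Theorem \ref{opt}]
Here $\delta=q2^{-r}$ and $h(\delta)\sim r\delta$. By (\ref{diff}),
\[
\Psi_s(\delta)-\Psi_{s-1}(\delta)=2^{s-r-1}r\big((1+o(1))q-q_{s-r}\big).
\]
This has the sign of $q-q_{s-r}$, and its absolute value is $\Omega(rq_3)=\Omega(r^2)$. So (\ref{sep}) holds, and the dominant level is $\sigma=r+\ell$. Put $\omega=2^\ell q$ and $B=B_\sigma(\omega)$. By (\ref{dom}), $E\,N(w,T)\sim B$.

Since $\delta\to0$, each inner sum in (\ref{new}) is asymptotic to its last term. So $E\,A(w,T)\sim B$ as well. It remains to prove that $N(w,T)\ge(1-o(1))B$ for every $T$. For $\ell=2$, this is Lemma \ref{ham}.

Let $\ell\ge3$. The sequence $q_j$ is increasing, and $q_j\ge r^{-1}(r/(2j-2))^{j-1}$. This bound is $2^{\Omega(r)}$ when $j\sim\eta r$ for a fixed $\eta\in(0,\frac14)$. As $q_\ell<q=2^{o(r)}$, it follows that $\ell=o(r)$.

Consequently $\log\omega=o(r)$ and $\rho_{\sigma-1}\le(\ell/\sigma)\rho_\sigma=o(\rho_\sigma)$. Therefore
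\[
\log\binom{2^\sigma}{\omega}\sim r\omega,\qquad
\rho_\sigma\sim\rho_\sigma-\rho_{\sigma-1}=2^{\ell-1}rq_\ell\le\frac{r\omega}{2(1+\epsilon)} .
\]
Thus $\log B\ge\big(1-\frac1{2(1+\epsilon)}-o(1)\big)r\omega$. Apply Lemma \ref{kraw} to $\CT\cap V_{2^\sigma}$. The subtracted term is $2^{(1/2+o(1))r\omega}=o(B)$, which completes the proof.
\end{proof}

\end{document}
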